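# *Expressible but Out of Reach*: The LM Head Is Provably an Optimization Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The output layer of a language model (LM) turns $D$ features into $V\gg D$ logits. Godey and Artzi (2026) argued that this layer obstructs training even when it is wide enough to express the target. Their theory does not bound training time, and their experiments have been contested. We prove the claim in the worst case and locate the width at which the effect ends.

For any $0<\alpha<1$ and small $\varepsilon>0$, we construct a language of perplexity about $V^\alpha$ that a head of width $r$ expresses to arbitrary precision, where $r$ can be as small as $\operatorname{polylog}V$. At every width up to $V^{\alpha-\varepsilon}$, any optimizer with polynomially bounded steps keeps a cross-entropy of at least $(1-\varepsilon)\log V$, nearly that of uniform guessing, for $\exp(r^{\Omega(1)})$ steps. This bound is unconditional and superpolynomial in $V$. It holds for free hidden states and for any backbone that ends in a normalization layer.

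At width $V^\alpha\log^4V$, one gradient step on free hidden states learns the same language. One step also suffices at width $r$ with a suitable nonlinear head, so the rank of the head's Jacobian does not decide whether training succeeds.

## 1 Introduction

A linear LM head of width $D$ produces logit matrices of rank at most $D$, which limits the distributions that a model can express (Yang et al., 2018). Godey and Artzi (2026) proposed that the head also limits what a model can *learn among the distributions it can express*. They proved that the logit gradient has nearly full rank, so that an update of rank at most $2D$ cannot follow it. For the size of the resulting harm they relied on experiments, including an expressible synthetic language, `SpamLang`, that their models failed to learn.

This evidence leaves the question open. An optimizer can converge quickly without following the logit gradient. Murugan (2026) confirmed the gradient compression, but found that the `SpamLang` experiment is confounded by the number of independent examples per symbol. He concluded that no harm had been demonstrated.

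Settling the question requires a language that a narrow head can express, that a wide head learns quickly, and that a narrow head provably does not. We construct such a language. Our contributions are:

- **A lower bound on training time where expressivity is not an issue.** The language is expressible at width $r$. Yet at widths far above $r$, the loss stays near that of uniform guessing for $\exp(r^{\Omega(1)})$ steps.
- **A sharp threshold.** The lower bound holds until the width reaches the perplexity of the language, up to a factor $V^\varepsilon$. Slightly above the perplexity, one gradient step suffices. The width needed for training can thus be $V^{0.99}$ when the width needed for expression is polylogarithmic.
- **A separation between heads.** A nonlinear head of width $r$, which starts from the same compressed gradient as a linear one, learns the language in one step.

## 2 Theoretical Overview

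This section states the results informally and explains the mechanism. Appendix A gives the formal statements, and Appendix B proves them.

**Problem Setup** We use the matrix formulation of Godey and Artzi (2026). There are $C$ equally frequent contexts. After context $c$, the next token is uniform on a set $S_c\subseteq[V]$ of *legal* tokens. Hidden states $H\in\mathbb R^{C\times D}$ and a head $W\in\mathbb R^{V\times D}$ give logits $L=HW^\top$, with cross-entropy $\mathcal L(L)$. Uniform guessing has loss $\log V$. The best possible loss is the entropy $\mathcal L^\star=\frac1C\sum_c\log|S_c|$, and $e^{\mathcal L^\star}$ is the perplexity. Hidden states are *free* when $H$ is itself a trainable parameter.

### 2.1 Expressivity: A Language of Vanishing Sums

Our language, `SumLang`, has one rule. A context specifies a small table of integers, and each token points to a fixed set of cells of the table. A token is legal when its cells sum to zero.

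The square of this sum is an inner product between a vector that depends only on the token and a vector that depends only on the context. A large negative multiple of the square therefore gives the right distribution, at a width equal to the squared size of the table.

The table has three kinds of entries, defined from a modulus $R\approx V^{1-\alpha}$:

- *Fine* entries are uniform residues modulo $R$. They make the legal tokens sparse and pseudorandom.
- Most *coarse* entries are $0$ or $\pm R$. They absorb the carry from the fine entries.
- A few coarse entries are *large*, of the form $\pm2^iR$. They appear in only a small fraction of the legal tokens.

### 2.2 Optimization: Every Useful Model Is Far Away

> **Result 1 (informal; Theorem A.1, Corollary A.2).** `SumLang` is expressible at width $r$ and has entropy at most $\alpha\log V$. Every model of width at most $V^{\alpha-\varepsilon}$ with loss below $(1-\varepsilon)\log V$ has logits of magnitude $\exp(r^{\Omega(1)})$. Reaching such a model takes $\exp(r^{\Omega(1)})$ bounded steps.

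The solution of Section 2.1 clearly has huge weights. The difficulty is to rule out all other models, which may be far wider, may use unrelated embeddings, and need only be somewhat better than guessing. The proof has three steps.

**Some signals are invisible to every narrow head.** Consider a function of a token's cells that has mean zero given any few of them. Two tokens share few cells, so its values on different tokens are uncorrelated. In expectation, a fixed head of rank $D$ then retains exactly a fraction $D/V$ of the squared norm of this vector. This is the kind of projection that Godey and Artzi measure. We need a stronger, entrywise form of it (Lemma A.8).

**Rare tokens link the scales.** Let $u_v$ be the model's negative log-probability of token $v$, and group the tokens by the size of their largest cell. Relations such as $2^i+2^i-2^{i+1}=0$ tie each scale to the next. We use them to build an invisible signal for each group. That signal shows that the total of $u$ up to one scale is at most half its total up to the next, plus a multiple of the loss. After $r^{\Omega(1)}$ halvings, either $u$ was exponentially large at the top, or it is moderate on the tokens with no large cell.

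**Moderate logits cannot resolve the fine entries.** A final invisible signal shows that a moderate $u$ has almost the same average on legal tokens as on tokens whose sum is merely close to zero. There are at least $V^{1-\varepsilon}$ of the latter, so that average must be close to $\log V$ or larger. The average on legal tokens is the loss.

### 2.3 The Bottleneck Ends at the Perplexity

> **Result 2 (informal; Proposition A.3).** If every context has about $k$ legal tokens and $D\ge k\log^4V$, then one gradient step from a Gaussian head and zero free hidden states reaches loss $\mathcal L^\star+o(1)$.

This follows from a standard random projection estimate. It shows that the width in Result 1 is optimal up to the factor $V^{\varepsilon}$ and logarithms, and that the width is the cause of the failure. Taking $r\approx V^\varepsilon$ gives the following picture for a single language.

| Width of the linear head | Can it express the language? | Training |
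|---|---|---|
| $V^\varepsilon\le D\le V^{\alpha-\varepsilon}$ | Yes | Loss at least $(1-\varepsilon)\log V$ for $\exp(V^{\Omega(1)})$ steps |
| $D\ge V^\alpha\log^4V$ | Yes | Loss $\mathcal L^\star+o(1)$ after one step |

`SpamLang` has $k=1$. With free hidden states and full-batch gradients, it is therefore easy at polylogarithmic width.

### 2.4 Alternative Heads

Godey and Artzi observe that any head of width $D$ has a Jacobian of rank at most $D$. They infer that nonlinear heads face the same first-order limitation, while leaving open whether some choices are better conditioned. We show that the choice of head can remove the delay entirely.

> **Result 3 (informal; Proposition A.4).** A smooth nonlinear head of width $r$ learns `SumLang` in one gradient step. Also, mixing a linear-softmax head of width $r$ with the uniform distribution gives loss $\mathcal L^\star+o(1)$ with polynomially bounded weights.

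The first head works because the compressed gradient at initialization still determines the set of legal tokens. It is an existence proof, not a practical design. The second works because a probability floor lets the model ignore the rare tokens that link the scales.

## 3 Related Works & Discussion

**Softmax Bottleneck and Width** Most theory following Yang et al. (2018) concerns what a head can represent (e.g. Basri and Jacobs, 2026). Zucchet et al. (2026) show that width $2k$ is necessary and sufficient to express all uniform distributions on $k$ tokens, and they analyze gradient flow on unconstrained logits. Bangachev et al. (2026) show that retrieving all $k$-subsets with optimal margin takes dimension $\Theta(k\log(V/k))$. Result 2 is close in spirit to the upper bounds of both papers. Their lower bounds concern families that already need width of order $k$ to be expressed. We obtain nearly the same requirement for a language expressible at polylogarithmic width.

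Models of low logit rank can also encode noisy parities (see Golowich et al., 2025). That obstacle rests on a hardness assumption and is not removed by a wider head.

**Large Weights and Small Margins** Threshold and exact threshold functions can require exponential weights (Håstad, 1994; Babai et al., 2010). For threshold functions this can persist when the degree is raised (Beigel, 1994; Podolskii, 2012), and Lemma A.6 belongs to that line of work. Kang and Müller (2012) prove large precision requirements for dot-product representations in a fixed dimension.

Matrices of low sign-rank can have small margin in every dimension (Buhrman et al., 2007; Hatami et al., 2020). However, every sign matrix with $V$ columns has margin at least $V^{-1/2}$ in dimension $V$. Such dimension-free bounds are therefore at most polynomial in $V$ and cannot separate narrow heads from wide ones. To our knowledge, no superpolynomial separation in cross-entropy training time between narrow and wide heads was known for an expressible language.

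**Techniques** The token sets are the designs of Nisan and Wigderson (1994). Turning a function orthogonal to low-degree polynomials into a matrix lower bound is the idea of the pattern matrix method (Sherstov, 2011). Hiding a modular constraint in an integer linear form also appears in Sherstov (2013). We use a reweighting theorem of Cohen et al. (2015), and an $\ell_1$–$\ell_\infty$ duality step similar to one in Cohen and Peng (2015). What we add is a way to apply these tools one scale at a time, so that estimates with polynomially small error yield an exponential bound.

**Toward Mitigations** Result 1 places no restriction on how updates are computed. On `SumLang`, no auxiliary loss, feedback path or preconditioner can help while the head stays linear and narrow and the steps stay bounded. This is consistent with the unsuccessful backward-pass interventions reported by Godey and Artzi (2026) and Murugan (2026). Results 2 and 3 point to changing the forward map.

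**Discussion & Limitations** Our results are worst-case and asymptotic, and the exponent in $\exp(r^{\Omega(1)})$ is small. They do not show that natural text has this structure. The obstruction is the distance from initialization to every useful narrow model, so we do not exhibit a nearby solution that gradient descent misses. Our positive training results assume free hidden states and full-batch gradients. We leave open whether $r$ can be a constant.

## 4 Conclusion

A linear LM head can be far wider than a language requires and still keep training near the loss of uniform guessing for a superpolynomial number of steps. For languages with about $k$ equally likely continuations per context, the worst-case width needed for efficient training is $k$, up to an arbitrarily small power of $V$. This remains true when polylogarithmic width suffices to express the language.

## A Theoretical Analysis

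### A.1 Setup: Notation and Loss

Logarithms are natural unless a base is shown, $\sigma$ is the softmax, and juxtaposed vectors in $\mathbb R^V$ are multiplied entrywise. For nonempty $S\subseteq[V]$ and $z\in\mathbb R^V$, define

$$\mathrm{CE}(S,z)=-\frac1{|S|}\sum_{v\in S}\log\sigma(z)_v,\qquad \mathcal L(L)=\frac1C\sum_{c=1}^C\mathrm{CE}(S_c,L_c).$$

A language is *$k$-regular* if $k/3\le|S_c|\le k$ for every $c$. We use two elementary facts. First,

$$|\mathrm{CE}(S,z)-\mathrm{CE}(S,z')|\le2\|z-z'\|_\infty.\tag{1}$$

Second, if $z$ is constant on $S$ and smaller by at least $\lambda$ elsewhere, then

$$\mathrm{CE}(S,z)\le\log|S|+Ve^{-\lambda}.\tag{2}$$

### A.2 Main Statements

**Theorem A.1** (Proof in B.6). *Fix $0<\alpha<1$ and $0<\varepsilon<\min(\alpha,1-\alpha)$. There is $\beta>0$ such that the following holds for all sufficiently large $V$ and all integers $r$ with $(\log V)^{5/\beta}\le r\le V$. There is a $k$-regular language with $C=V^4$ contexts and $V^\alpha/\log^2V\le k\le V^\alpha$ such that:*

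1. *For some $W^\star\in\{0,1\}^{V\times r}$, we have $\inf_H\mathcal L(HW^{\star\top})=\mathcal L^\star\le\alpha\log V$.*
2. *Every $L\in\mathbb R^{C\times V}$ with $\operatorname{rank}L\le V^{\alpha-\varepsilon}$ and $\max_{c,v}|L_{cv}|\le\exp(r^\beta)$ satisfies*
$$\mathcal L(L)\ge(1-\varepsilon)\log V.$$

Since $C=V^4$, the contexts can be identified with the strings of four tokens. The bound $\exp(r^\beta)$ is always at least $\exp(\log^5V)$.

To pass from logits to time, call a training run *$\Gamma$-bounded*, for $\Gamma\ge1$, if each parameter starts with absolute value at most $\Gamma$ and each step increases that absolute value by at most $\Gamma$. Clipped SGD, sign descent, Muon, and AdamW with its usual momentum parameters are all $\operatorname{poly}(V)$-bounded when their initializations and learning rates are.

**Corollary A.2** (Proof in B.7). *Consider the language of Theorem A.1 and a linear head of width $D\le V^{\alpha-\varepsilon}-1$.*

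1. *Let the hidden states be free, or be produced by any backbone ending in LayerNorm or RMSNorm. An output bias is allowed. After $T$ steps of a $\Gamma$-bounded run with $(T+1)\Gamma\le\exp(r^\beta/3)$, the loss is at least $(1-\varepsilon)\log V$.*
2. *Run gradient flow on $(H,W)$ from entries of absolute value at most $V$. Until time $T=\exp(r^\beta/2)$, the loss is at least $(1-\varepsilon)\log V$ and $\|\nabla_L\mathcal L\|_F\ge V^{-5}/2$. Over the same interval, the backpropagated gradient $\nabla_L\mathcal L\cdot W$ has mean squared norm at most $3V^3/T$.*
3. *If $H$ and $W$ have integer entries of absolute value at most $\exp(r^\beta/3)$, then $\mathcal L(\lambda HW^\top)\ge(1-\varepsilon)\log V-1/V$ for every $\lambda\ge0$.*

Part 3 makes no assumption on the training algorithm. Even with an arbitrary temperature, fixed-point weights need $\Omega(r^\beta)$ bits each.

The next two propositions show that both the narrowness and the linearity of the head are needed for the lower bound.

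**Proposition A.3** (Proof in B.8). *Take any $k$-regular language with $C\le V^4$, and let $D>48\log V$. Initialize $H=0$, and give $W$ independent $\mathcal N(0,1/D)$ entries. With probability at least $1-4/V$, one gradient step on $(H,W)$ with learning rate $2Ck\log V$ gives*

$$\mathcal L\le\mathcal L^\star+\frac1V+48\sqrt{\frac{k\log^3V}{D}}.$$

For $k\le V$ this run is $V^2$-bounded with high probability, so it belongs to the class of runs in Corollary A.2.

**Proposition A.4** (Proof in B.9). *The language and the matrix $W^\star$ of Theorem A.1 also satisfy the following.*

1. *There is a smooth head $g:\mathbb R^r\to\mathbb R^V$, depending only on $V,r,\alpha,\varepsilon$, that equals $h\mapsto W^\star h$ near $0$. Its coordinates are bounded by $2\log V$ and are $O(V^2\log V)$-Lipschitz. With logits $L_c=g(H_c)$, one gradient step from $H=0$ with learning rate $C$ moves each entry by at most $1$ and gives loss at most $\mathcal L^\star+1/V$.*
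2. *With output distribution $(1-1/V)\sigma(W^\star h)+V^{-2}\mathbf 1$, some hidden states with entries of absolute value at most $V^3$ give loss at most $\mathcal L^\star+3/\log V$.*

### A.3 Construction of `SumLang`

**Parameters** From now on $V$ is large in terms of $\alpha$ and $\varepsilon$, and all asymptotic estimates are uniform in $r$. Let $p$ be the least even integer with $p\ge12/\varepsilon$, and let $\beta=\varepsilon/(8000p)$. Let $n$ be the least prime in $[r^{1/4},2r^{1/4}]$. Let $R$ be the least odd integer with $R\ge2V^{1-\alpha}$, so that $R\le3V^{1-\alpha}$. Set

$$a=\Big\lceil\frac{\log V}{\log n}\Big\rceil,\qquad d=pa,\qquad j=8d,\qquad K=V^{\varepsilon/20},\qquad t=\lceil\log_2K\rceil,$$

$$\Lambda=2dt,\qquad M=\lfloor n^{8\beta}/\Lambda\rfloor,\qquad m=M\Lambda,\qquad K_1=(16m^2)^j,\qquad B=\exp(r^\beta).$$

A token will have $2j$ cells. There will be $m$ scales, divided into $M$ stages of $\Lambda$ scales each. We record the following estimates:

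$$j=o(\log V),\qquad n\ge m\ge\log^9V,\qquad (2jn)^2\le r,\qquad 2^{-M}\le\frac1{5BV},\qquad M\le2^{d+3}K_1\le K.\tag{3}$$

To check them, note that $j\le16p\log V/\log n$, that $\Lambda\le\log^2V$, and that $n^{8\beta}\ge r^{2\beta}\ge\log^{10}V$. These give the first three estimates. They also give $M\ge\frac12r^\beta\log^3V$, and hence the fourth. Finally, $2^{d+3}K_1\le m^{3j}\le n^{24\beta j}\le V^{384p\beta}\le K$.

**Tokens** A *cell* is an element of $[2j]\times\mathbb F_n$. It is *coarse* if its first coordinate is at most $j$, and *fine* otherwise. Identify the tokens with $V$ distinct polynomials of degree less than $a$ over $\mathbb F_n$, chosen from $\lceil V/n\rceil$ cosets of the constant polynomials. Token $v$ has the cells $(i,v(i))$ for $i\in[2j]$. Two tokens share at most $a-1$ cells, and each cell belongs to at most $2V/n$ tokens. In particular:

$$\text{among at most }p\text{ distinct tokens, each shares at most }d<j\text{ cells with the others.}\tag{4}$$

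**Tables** Let $\Sigma_\ell=\{0\}\cup\{\pm2^i:0\le i\le\ell\}$ and $F=\{-\frac{R-1}2,\dots,\frac{R-1}2\}$. A random *table* assigns independent values to the cells. Fine values are uniform on $F$. A coarse value is uniform on $\Sigma_0$ with probability $1-1/m$. Otherwise it is uniform on $\Sigma_m\setminus\Sigma_0$, and the cell is called *large*. Every element of $\Sigma_m$ has probability at least $1/(2m^2)$.

The *type* of a token is the list $(x,f)\in\Sigma_m^j\times F^j$ of its $2j$ values. If $\psi$ is a function of the type, then $\psi_v$ denotes its value at token $v$. Define

$$Z=R\sum_ix_i+\sum_if_i,\qquad \phi=R\,\mathbf 1[Z=0],\qquad \zeta=R\,\mathbf 1\Big[R\text{ divides }\sum_if_i\Big].$$

Note that $\phi\le\zeta$. The legal set of the table is $S=\{v:Z_v=0\}$.

Let $\rho=R\Pr[Z_v=0]$, which does not depend on $v$, and let $k=3\rho V/(2R)$. A table is *typical* if $k/3\le|S|\le k$ and at most $|S|/\log^2V$ legal tokens have a large cell. The contexts of `SumLang` are $V^4$ independent tables, each conditioned on being typical.

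**Lemma A.5** (Proof in B.1). *We have $V^\alpha/\log^2V\le k\le V^\alpha$. A random table is typical with probability $1-o(1)$, and every typical table satisfies $R|S|\ge V/\log^2V$.*

### A.4 Signals That a Narrow Head Cannot See

A function on a product set has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ positions. The first lemma says that such a function cannot be small on the solutions of a linear equation and large at low scales, unless it is much larger at higher scales.

**Lemma A.6** (Proof in B.2). *Let $\ell\ge0$ and $\kappa$ be integers with $|\kappa|<j/2$. Let $G:\Sigma_{\ell+\Lambda}^j\to\mathbb R$ have degree at most $d$. Suppose that $|G|\le2^t$ everywhere and that $|G(x)|\le1$ whenever $\sum_ix_i=-\kappa$. Then $|G|\le8^j$ on $\Sigma_\ell^j$.*

For $0\le s\le M$, give $\Omega_s=\Sigma_{s\Lambda}^j\times F^j$ the law of a type conditioned to lie in it. This is a product measure. A function on $\Omega_s$ is *invisible* if its conditional expectation given any $d$ or fewer of the $2j$ positions is zero.

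Let $Q=\lceil R/K^2\rceil$. The following function marks the tokens whose sum is close to zero:

$$\bar\phi=\frac RQ\,\mathbf 1[0\le Z<Q],\qquad 0\le\bar\phi\le K^2.$$

**Lemma A.7** (Proof in B.3). *For $0\le s\le M$ there is an invisible function $\psi^s$ on $\Omega_s$ with $|\psi^s|\le2K^2(1+\zeta)$, such that*

$$\psi^s\ge\mathbf 1_{\Omega_{s-1}}-K_1\phi-\tfrac14\quad(s\ge1),\qquad\qquad |\psi^0-(\bar\phi-\phi)|\le2^{d+1}K^{-2}.$$

Invisible functions have small projections, entry by entry, on any subspace that is not concentrated on a few tokens.

**Lemma A.8** (Proof in B.4). *Let $\mathcal T$ be a set of tokens whose cells receive independent values, so that each type has the law of $\Omega_s$. Let $\psi$ be invisible on $\Omega_s$ with $|\psi|\le A(1+\zeta)$. Let $P$ be a fixed orthogonal projection on $\mathbb R^{\mathcal T}$ whose diagonal entries are at most $\tau\le1/R$. Then, for each $v\in\mathcal T$,*

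$$\mathbb E\,|(P\psi)_v|^p\le\big(2pA\sqrt{R\tau}\big)^p.$$

The condition on the diagonal can always be arranged by the following published result.

**Lemma A.9** (Cohen et al., 2015, Lemma 1). *For every subspace $U\subseteq\mathbb R^{\mathcal T}$ and every $\tau>0$, there is $\omega\in[0,1]^{\mathcal T}$, with at most $(\dim U)/\tau$ entries different from $1$, such that the orthogonal projection on $\{\omega u:u\in U\}$ has all diagonal entries at most $\tau$.*

Together these lemmas give the lower bound for a fixed head. Theorem A.1 then follows from a union bound over heads.

**Proposition A.10** (Proof in B.5). *Let $U\subseteq\mathbb R^V$ be a subspace containing $\mathbf 1$, with $\dim U\le2V^{\alpha-\varepsilon}$. With probability $1-o(1)$, uniformly in $U$, a random table is typical and satisfies*

$$\mathrm{CE}(S,z)\ge(1-\varepsilon/4)\log V\quad\text{for all }z\in U\text{ with }\|z\|_\infty\le2B.$$

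## B Proofs

### B.1 Lemma A.5

If $Y,Y'$ are independent copies of a symmetric variable with at most $q$ values, then $\Pr[Y+Y'=0]=\sum_y\Pr[Y=y]^2\ge1/q$. Apply this to the two halves of the fine sum, with $q=jR/2$. Apply it also to the two halves of the coarse sum, conditioned on having no large cell, with $q=j+1$. This gives

$$\rho\ge R\Big(1-\frac jm\Big)\frac1{j+1}\cdot\frac2{jR}\ge\frac1{j^2}.$$

Given all other values, at most one value of a fine cell of $v$ makes $v$ legal. Hence

$$\Pr[v\in S\mid\text{coarse values}]\le1/R,\tag{5}$$

and so $\rho\le1$. These two bounds on $\rho$ give the bounds on $k$. They also show that $|S|\ge k/3$ implies $R|S|\ge\rho V/2\ge V/\log^2V$.

By (4), two distinct tokens each have a private fine cell, so both are legal with probability at most $R^{-2}$. Tokens that share no cell are independent, and a token shares cells with at most $4jV/n$ others. Since $\mathbb E|S|=\rho V/R=2k/3$,

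$$\frac{\operatorname{Var}|S|}{(\mathbb E|S|)^2}\le\frac{j^4R}{V}+\frac{4j^5}{n}=o(1).$$

Chebyshev's inequality gives $k/3\le|S|\le k$ with probability $1-o(1)$.

By (5), the expected number of legal tokens with a large cell is at most $jV/(mR)\le V/(R\log^8V)$. By Markov's inequality, this number is at most $V/(R\log^4V)\le|S|/\log^2V$ with probability $1-o(1)$. ∎

### B.2 Lemma A.6

Fix $x^0\in\{0,\pm1\}^j$ with sum $-\kappa$ and exactly $|\kappa|$ nonzero entries. It has more than $4d$ zeros.

A *move* overwrites some positions of $x^0$ with given values. Each move is labelled as one of two kinds:

- A *single* move overwrites one position and has weight $1$.
- A *balanced* move overwrites at most three positions, preserves the sum, and has weight $2$.

A *family* $\mathcal M$ is a set of moves on disjoint positions, and its weight is the sum of their weights. Define the finite difference

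$$\Delta(\mathcal M)=\sum_{\mathcal I\subseteq\mathcal M}(-1)^{|\mathcal M\setminus\mathcal I|}\,G(x^0\text{ after the moves in }\mathcal I).$$

It has three properties.

**(a)** If $|\mathcal M|>d$, then $\Delta(\mathcal M)=0$, because a function of $d$ positions ignores one of the moves.

**(b)** We always have $|\Delta(\mathcal M)|\le2^{d+t}$. If all moves are balanced, then $|\Delta(\mathcal M)|\le2^d$. Both bounds follow from (a) and the hypotheses on $G$.

**(c)** If a move $\mathsf m$ consists of the single moves $\mathsf m_1,\dots,\mathsf m_q$, then inclusion–exclusion gives
$$\Delta(\mathcal M\cup\{\mathsf m\})=\sum_{\emptyset\ne J\subseteq[q]}\Delta\big(\mathcal M\cup\{\mathsf m_i:i\in J\}\big).$$

For $0\le w\le2d$, let $A_w$ be the maximum of $|\Delta(\mathcal M)|$ over families of weight at least $w$ whose values lie in $\Sigma_{\ell+wt}$. A family of weight at least $2d$ with at most $d$ moves has only balanced moves, so $A_{2d}\le2^d$. We claim that

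$$A_w\le45A_{w+1}+2^{d+1}\qquad(0\le w<2d).\tag{6}$$

Take a family $\mathcal M$ counted in $A_w$. By (a) and (b), we may assume that it has at most $d$ moves and contains a single move, which writes $y_0$ at position $i$. Let $\mathcal M'$ be the remaining moves. The family occupies fewer than $3d$ positions, so it leaves three zeros of $x^0$ untouched. Relabel these positions as $1,2,3$. For $h\in\{i,1,2,3\}$, put

$$\gamma_h(y)=\Delta\big(\mathcal M'\cup\{\text{write }y\text{ at }h\}\big).$$

Consider a balanced move that writes values $y_h\in\Sigma_{\ell+(w+1)t}$ on at most three of these four positions, and expand it by (c). Apart from the terms $\gamma_h(y_h)$, the identity has at most five terms: one for the balanced move, three for pairs, and one for a triple. Each of these is a family of weight at least $w+1$. Therefore

$$\Big|\sum_h\gamma_h(y_h)\Big|\le E:=5A_{w+1}.\tag{7}$$

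Whenever $y,2y\in\Sigma_{\ell+(w+1)t}$, this bound applies to each bracket in the identity

$$\begin{aligned}2\gamma_1(y)-\gamma_1(2y)={}&[\gamma_1(y)+\gamma_3(-y)]-[\gamma_2(y)+\gamma_3(-y)]\\&+[\gamma_1(y)+\gamma_2(y)+\gamma_3(-2y)]-[\gamma_1(2y)+\gamma_3(-2y)].\end{aligned}$$

Hence $|\gamma_1(y)|\le2E+\frac12|\gamma_1(2y)|$. For $y\in\Sigma_{\ell+wt}$, we iterate this $t$ times and then apply (b):

$$|\gamma_1(y)|\le4E+2^{-t}2^{d+t}=4E+2^d.$$

By symmetry, the same bound holds for $\gamma_2$. Now apply (7) to the balanced move that writes $y_0,-y_0,x^0_i$ at positions $i,1,2$. We get

$$|\Delta(\mathcal M)|=|\gamma_i(y_0)|\le E+2(4E+2^d),$$

which proves (6).

Induction now gives $A_0\le47^{2d}2^d\le2^{13d}$. For $x\in\Sigma_\ell^j$, inclusion–exclusion writes $G(x)$ as the sum of $\Delta$ over the $2^j$ subfamilies of $\{\text{write }x_i\text{ at }i:i\in[j]\}$. Thus $|G(x)|\le2^{j+13d}\le8^j$. ∎

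### B.3 Lemma A.7

**Smoothing.** For $i\in[d+1]$, let $\mathsf E_i$ average a function over the two fine positions $f_{2i-1},f_{2i}$. Put $\mathsf A=I-\prod_{i=1}^{d+1}(I-\mathsf E_i)$. Any $d$ positions miss one of these pairs entirely, so $\chi-\mathsf A\chi$ is invisible for every function $\chi$. Expanding the product gives

$$\|\mathsf A\chi\|_\infty\le2^{d+1}\max_i\|\mathsf E_i\chi\|_\infty.\tag{8}$$

We also note that averaging $\zeta$ over any one fine position gives the constant $1$.

**The case $s=0$.** Let $Z'=Z-f_{2i-1}-f_{2i}$. For every integer $y$,

$$\mathsf E_i\big(R\,\mathbf 1[Z=y]\big)=\max\big(0,\,1-|y-Z'|/R\big),$$

which is $1/R$-Lipschitz in $y$. The function $\bar\phi$ is the average of $R\,\mathbf 1[Z=y]$ over $0\le y<Q$. Hence $|\mathsf E_i(\bar\phi-\phi)|\le(Q-1)/R\le K^{-2}$.

Set $\psi^0=(I-\mathsf A)(\bar\phi-\phi)$. It is invisible, and (8) gives the required approximation. Moreover, $|\psi^0|\le K^2+\zeta+1\le2K^2(1+\zeta)$.

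**The case $s\ge1$.** Let $\ell=(s-1)\Lambda$, and let $\pi$ be the law of the coarse part $x$ on $\Omega_s$. For an integer $\kappa$ with $|\kappa|<j/2$, let $\eta_\kappa(x)$ equal $1$ if $\sum_ix_i=-\kappa$, and $2^{-t}$ otherwise. By Lemma A.6, every $G$ of degree at most $d$ satisfies

$$\big|\mathbb E_\pi[\mathbf 1_{\Sigma_\ell^j}G]\big|\le8^j\max_x\eta_\kappa(x)|G(x)|.$$

By the Hahn–Banach theorem, this functional extends to all functions with the same bound. The extension has the form $G\mapsto\sum_x\nu_\kappa(x)G(x)$ with $|\nu_\kappa|\le8^j\eta_\kappa$. Put $e_\kappa=\nu_\kappa/\pi$. Since $\pi\ge(2m^2)^{-j}$, we have $|e_\kappa|\le K_1\eta_\kappa$. By construction, $\mathbf 1_{\Sigma_\ell^j}-e_\kappa$ has conditional expectation zero given any $d$ coarse positions.

Let $\zeta_\kappa=R\,\mathbf 1[\sum_if_i=\kappa R]$. Since $|\sum_if_i|<jR/2$, we have $\zeta=\sum_{|\kappa|<j/2}\zeta_\kappa$. Put $\Phi=\sum_\kappa e_\kappa\zeta_\kappa$. Then

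$$\mathbf 1_{\Omega_{s-1}}-\Phi=\mathbf 1_{\Sigma_\ell^j}\,(1-\zeta)+\sum_\kappa\big(\mathbf 1_{\Sigma_\ell^j}-e_\kappa\big)\zeta_\kappa.$$

Each term is a function of $x$ times a function of $f$, and one of its two factors is invisible. So $\mathbf 1_{\Omega_{s-1}}-\Phi$ is invisible.

Split $\Phi$ into $\Phi'=\Phi\,\mathbf 1[Z=0]$ and $\Phi''=\Phi\,\mathbf 1[Z\ne0]$. On the support of $\zeta_\kappa$, the condition $Z=0$ is equivalent to $\sum_ix_i=-\kappa$. Hence $|\Phi'|\le K_1\phi$ and $|\Phi''|\le2^{-t}K_1\zeta$. By (8) and (3),

$$|\mathsf A\Phi''|\le2^{d+1}2^{-t}K_1\le\tfrac14.$$

The function

$$\psi^s=\mathbf 1_{\Omega_{s-1}}-\Phi'-\mathsf A\Phi''=(\mathbf 1_{\Omega_{s-1}}-\Phi)+(I-\mathsf A)\Phi''$$

is therefore invisible and satisfies both required bounds. ∎

### B.4 Lemma A.8

Since $p$ is even, the moment equals

$$\sum_{v_1,\dots,v_p\in\mathcal T}\Big(\prod_iP_{vv_i}\Big)\,\mathbb E\prod_i\psi_{v_i}.$$

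Suppose a token occurs exactly once in a tuple. By (4), it shares at most $d$ cells with the other tokens. Conditioning on the cells of the other tokens shows that the expectation is zero.

Group the remaining tuples by their pattern of equalities. There are at most $p^p$ patterns, each with $q\le p/2$ blocks of sizes $e_1,\dots,e_q\ge2$. By (4), each of the $q$ distinct tokens has a private fine cell. Their values of $\zeta$ are therefore independent, each equal to $R$ with probability $1/R$ and to $0$ otherwise. For $e\ge2$,

$$\mathbb E(1+\zeta)^e\le2(1+R)^{e-1}\le2^eR^{e-1}.$$

As $P$ is an orthogonal projection, $\sum_wP_{vw}^2=P_{vv}\le\tau$ and $|P_{vw}|\le\sqrt{P_{vv}P_{ww}}\le\tau$. Hence $\sum_w|P_{vw}|^e\le\tau^{e-1}$. Each pattern thus contributes at most

$$A^p\prod_{i=1}^q2^{e_i}(R\tau)^{e_i-1}=(2A)^p(R\tau)^{p-q}\le(2A)^p(R\tau)^{p/2}.\qquad∎$$

### B.5 Proposition A.10

**Revealing the scales from the top.** Let $\mathcal T_s$ be the set of tokens whose type lies in $\Omega_s$, so that $\mathcal T_0\subseteq\dots\subseteq\mathcal T_M=[V]$. Let $\mathcal F_s$ record which coarse cells have values outside $\Sigma_{s\Lambda}$, together with those values. It determines $\mathcal T_s,\dots,\mathcal T_M$. Given $\mathcal F_s$, the cells of the tokens in $\mathcal T_s$ are independent, and each of these tokens has a type with the law of $\Omega_s$.

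Set $\tau=K^2V^{\alpha-\varepsilon-1}$, so that $R\tau\le3K^{-18}\le1$. Starting from $\omega^{M+1}=\mathbf 1$, we define weights $\omega^s\in[0,1]^V$ for $s=M,\dots,0$. Apply Lemma A.9, with a fixed rule for choosing the weights, to the restriction of $\omega^{s+1}U$ to $\mathcal T_s$. Let $\omega^s$ be $\omega^{s+1}$ times the resulting weights on $\mathcal T_s$, and $0$ elsewhere. Then:

- $\omega^s\le\omega^{s+1}$, and $\omega^s$ is determined by $\mathcal F_s$.
- The projection $P_s$ on $\omega^sU\subseteq\mathbb R^{\mathcal T_s}$ has diagonal entries at most $\tau$.

Let $O$ be the set of tokens that Lemma A.9 reweights at some stage. It is determined by the coarse values, and $\omega^0=1$ on $\mathcal T_0\setminus O$. Its size is at most $2(M+1)V/K^2\le4V/K$.

**A good event.** Apply Lemma A.8 conditionally on $\mathcal F_s$, with $A=2K^2$. Markov's inequality gives, for $v\in\mathcal T_s$,

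$$\Pr\big[|(P_s\psi^s)_v|>K^{-2}\mid\mathcal F_s\big]\le(8pK^{-5})^p\le(8p)^pV^{-3}.$$

There are at most $V^2$ pairs $(s,v)$. Also, (5) gives $\mathbb E|S\cap O|\le4V/(KR)$. Together with Lemma A.5, this shows that with probability $1-o(1)$ all of the following hold:

- The table is typical.
- $|S\cap O|\le V/(\sqrt K R)=o(|S|)$.
- $\|P_s\psi^s\|_\infty\le K^{-2}$ for every $s$.

Fix such a table. The rest of the proof is deterministic.

**Halving.** Let $u\in U$ be nonnegative, and put $N_s(u)=\sum_v\omega^s_vu_v$. Since $\omega^su$ lies in the range of $P_s$,

$$|\langle\psi^s,\omega^su\rangle|=|\langle P_s\psi^s,\omega^su\rangle|\le K^{-2}N_s(u).\tag{9}$$

For $s\ge1$, Lemma A.7 and (9) give

$$N_{s-1}(u)\le\sum_{v\in\mathcal T_{s-1}}\omega^s_vu_v\le\big(\tfrac14+K^{-2}\big)N_s(u)+K_1\langle\phi,u\rangle\le\tfrac12N_s(u)+K_1\langle\phi,u\rangle.$$

Iterating over the $M$ stages, we obtain

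$$N_0(u)\le2^{-M}\|u\|_1+2K_1\langle\phi,u\rangle.\tag{10}$$

For $s=0$, Lemma A.7, (9) and (3) give

$$|\langle\bar\phi-\phi,\omega^0u\rangle|\le2^{d+2}K^{-2}N_0(u)\le\frac{N_0(u)}{2K_1K}.\tag{11}$$

**Comparison with the nearly legal tokens.** Define the nonnegative vector $y=\bar\phi\,\omega^0/(R|S|)$. By Lemma A.5, $\|y\|_\infty\le K^2\log^2V/V$. Taking $u=\mathbf 1$ in (11) shows that its total mass $Y$ satisfies

$$Y\ge\frac{|(S\cap\mathcal T_0)\setminus O|}{|S|}-\frac{V}{KR|S|}=1-o(1).$$

Now take $z\in U$ with $\|z\|_\infty\le2B$, and let $u=-\log\sigma(z)$. This vector is nonnegative, and it lies in $U$ because $\mathbf 1\in U$. It satisfies

$$\langle\phi,u\rangle=R|S|\,\mathrm{CE}(S,z),\qquad \|u\|_1\le V(4B+\log V)\le5BV\le2^M.$$

Combining (10) with (11) and dividing by $R|S|\ge1$ gives

$$\langle y,u\rangle\le(1+1/K)\,\mathrm{CE}(S,z)+1.$$

On the other hand, Gibbs' inequality for the probability vector $y/Y$ gives

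$$\langle y,u\rangle\ge Y\log\frac{Y}{\|y\|_\infty}\ge\Big(1-\frac\varepsilon{10}-o(1)\Big)\log V.$$

Hence $\mathrm{CE}(S,z)\ge(1-\varepsilon/4)\log V$ for large $V$. ∎

### B.6 Theorem A.1

Draw $C=V^4$ independent typical tables. By Lemma A.5, they form a $k$-regular language with $k$ in the stated range.

**Part 1.** Let $b_v\in\{0,1\}^{2jn}$ indicate the cells of token $v$. For context $c$, let $X_c\in\mathbb Z^{2jn}$ list the table's values, with the coarse ones multiplied by $R$. Then $Z_v=\langle X_c,b_v\rangle$.

Let row $v$ of $W^\star$ be $w_v=b_v\otimes b_v$, padded with zeros to length $r$, which (3) allows. The hidden state $-\lambda X_c\otimes X_c$ gives the logits $-\lambda Z_v^2$. These vanish on $S_c$ and are at most $-\lambda$ elsewhere. By (2), the loss tends to $\mathcal L^\star$ as $\lambda\to\infty$.

**Part 2.** Let $D=\lfloor V^{\alpha-\varepsilon}\rfloor$. Let $\mathcal W$ be the set of $V\times D$ matrices whose entries are integer multiples of $1/(BV)$ in $[-1,1]$. Then $|\mathcal W|\le(2BV+1)^{VD}\le e^{V^3}$.

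For $W'\in\mathcal W$, let $U$ be the span of $\mathbf 1$ and the columns of $W'$. Call a table *bad for $W'$* if it violates the conclusion of Proposition A.10 for this $U$. Conditioned on being typical, a table is bad with probability $o(1)\le\varepsilon/8$. By Hoeffding's inequality, the probability that more than $\varepsilon C/4$ contexts are bad for $W'$ is at most $\exp(-\varepsilon^2V^4/32)$. A union bound shows that, with probability $1-o(1)$, no $W'\in\mathcal W$ has more than $\varepsilon C/4$ bad contexts. Fix such a language.

Let $L$ have rank at most $D$ and entries bounded by $B$. Write $L_c=Wh_c$, where $W\in\mathbb R^{V\times D}$ has orthonormal columns. Then $\|h_c\|_1\le\sqrt D\,\|L_c\|_2\le BV$. Round the entries of $W$ toward zero to obtain $W'\in\mathcal W$. The vector $W'h_c$ is within $1$ of $L_c$ in every coordinate, so it is bounded by $2B$. Cross-entropy is nonnegative on the bad contexts, so (1) gives

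$$\mathcal L(L)\ge(1-\varepsilon/4)^2\log V-2\ge(1-\varepsilon)\log V.\qquad∎$$

### B.7 Corollary A.2

Let $J=\exp(r^\beta/3)$, which exceeds every fixed power of $V$ for large $V$. In each part the logit matrix has rank at most $D+1\le V^{\alpha-\varepsilon}$.

**Part 1.** After $T$ steps every parameter is bounded by $J$. A normalized vector has $\ell_1$ norm at most $D$. After the gain and bias of the normalization layer, the hidden state therefore has $\ell_1$ norm at most $2DJ$. The same bound holds for free hidden states. Every logit is at most $2DJ^2+J\le B$ in absolute value, so Theorem A.1 applies.

**Part 2.** Write $\theta=(H,W)$. The initial logits are bounded by $V^3$, so the initial loss is at most $3V^3$ by (1). Along the flow, $\int_0^T\|\nabla_\theta\mathcal L\|^2\le3V^3$. This gives the bound on $\nabla_H\mathcal L=\nabla_L\mathcal L\cdot W$.

By Cauchy–Schwarz, every parameter stays below $V+\sqrt{3V^3T}\le J$ in absolute value, so the loss bound follows as in Part 1. In particular, the loss exceeds $\mathcal L^\star+\log2$. Some legal token thus has less than half of its true probability, and the corresponding entry of $\nabla_L\mathcal L$ has absolute value at least $1/(2CV)$.

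**Part 3.** If $\lambda\le2\log V$, the logits are bounded by $2DJ^2\log V\le B$, and Theorem A.1 applies. Otherwise, take a row $z$ of $HW^\top$ and put $\delta_v=\max_wz_w-z_v$, a nonnegative integer. Then

$$\mathrm{CE}(S,\lambda z)=\frac\lambda{|S|}\sum_{v\in S}\delta_v+\log\sum_ve^{-\lambda\delta_v}.$$

Lowering $\lambda$ to $2\log V$ does not increase the first term, and increases the second by at most $1/V$. This reduces the claim to the first case. ∎

### B.8 Proposition A.3

At $H=0$ the gradient in $W$ vanishes. Put $x_c=\mathbf 1_{S_c}/|S_c|-\mathbf 1/V$, so that $\|x_c\|_2^2\le3/k$. After the step,

$$H_c=2k\log V\cdot W^\top x_c,\qquad L_c=2k\log V\cdot WW^\top x_c.$$

The entries of $H_c$ are bounded by $4k\log V\max_{v,i}|W_{vi}|$, which justifies the remark after the proposition. If $WW^\top$ were the identity, (2) would give loss at most $\mathcal L^\star+1/V$.

For $0<\delta<1$, the standard bound $\Pr[|\chi_D^2/D-1|>\delta]\le2e^{-D\delta^2/8}$ and polarization give, for fixed unit vectors $x$ and $y$,

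$$\Pr\big[|x^\top WW^\top y-x^\top y|>\delta\big]\le4e^{-D\delta^2/8}.$$

Take $\delta=\sqrt{48\log V/D}$ and a union bound over the at most $V^5$ pairs $(c,v)$. With probability at least $1-4/V$, every logit differs from its value under the identity by at most

$$2k\log V\cdot\sqrt{3/k}\cdot\delta=24\sqrt{k\log^3V/D}.$$

The claim follows from (1). ∎

### B.9 Proposition A.4

**Part 1.** Let $\mathcal S$ be the collection of all nonempty legal sets of all possible tables. For $S\in\mathcal S$, define

$$h_S=\frac1{|S|}\sum_{v\in S}w_v-\frac1V\sum_vw_v.$$

The zero table shows that $[V]\in\mathcal S$, and $h_{[V]}=0$.

The vector $h_S$ determines $S$. This is an instance of the fact that mean parameters identify a member of an exponential family (Wainwright and Jordan, 2008), and it has a direct proof here. Suppose that $h_S=h_{S'}$, and let $Z$ come from a table with legal set $S$. Since $Z_v^2$ is linear in $w_v$, its average over $S'$ equals its average over $S$, which is zero. Hence $S'\subseteq S$, and $S=S'$ by symmetry.

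Each coordinate of $h_S-h_{S'}$ is a difference of two fractions with denominators at most $V$. Distinct points $h_S$ are therefore at distance at least $V^{-2}$.

Choose a smooth $\chi:\mathbb R^r\to[0,1]$ that equals $1$ near $0$, is supported in the ball of radius $V^{-2}/3$, and is $O(V^2)$-Lipschitz. Define

$$g(h)=\chi(h)\,W^\star h+2\log V\sum_{S\in\mathcal S\setminus\{[V]\}}\chi(h-h_S)\,\mathbf 1_S.$$

The summands have disjoint supports and $\|w_v\|_2=2j$, which gives the stated bounds on $g$. At $H=0$, the gradient in $H_c$ is $-h_{S_c}/C$. The step therefore lands at $h_{S_c}\in[-1,1]^r$, where the logits are $2\log V\cdot\mathbf 1_{S_c}$. The loss bound follows from (2).

**Part 2.** Let $X'_c$ be $X_c$ with its large entries set to zero, and let $I_c$ be the indicator vector of the large cells. Viewing $r$-vectors as zero-padded matrices, take the hidden state

$$-2\log V\,\big(X'_c\otimes X'_c+\operatorname{diag}(I_c)\big).$$

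Its entries are bounded by $2R^2\log V\le V^3$. The logit of token $v$ is

$$-2\log V\,\big(\langle X'_c,b_v\rangle^2+\langle I_c,b_v\rangle\big).$$

This is zero on the legal tokens with no large cell, and at most $-2\log V$ elsewhere. Each legal token with no large cell therefore has loss at most $\log|S_c|+O(1/V)$. The table is typical, so the other legal tokens make up at most a fraction $1/\log^2V$ of $S_c$. Because of the floor, each of them has loss at most $2\log V$. The total loss is thus at most $\mathcal L^\star+2/\log V+O(1/V)\le\mathcal L^\star+3/\log V$. ∎
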